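\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tr}{\mathbf{t}}
\newcommand{\fa}{\mathbf{f}}
\newcommand{\un}{\mathbf{u}}
\newcommand{\naf}{\mathtt{not}\ }
\newcommand{\pr}{\mathit{par}}
\newcommand{\hbp}{\mathit{HB}_P}
\newcommand{\Sup}{\mathtt{Sup}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the Equivalence Between Partial Stable Models\\ and Complete Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Abstract Dialectical Framework (ADF), the acceptance of a statement is a Boolean function of its parents. Alc\^antara, S\'a and Acosta-Guadarrama translated each propositional Normal Logic Program (NLP) into an ADF with only attacking links. They showed that the partial stable, well-founded, regular, stable and $L$-stable models of the program are respectively the complete, grounded, preferred, stable and $L$-stable models of the framework. Their proof, like its later counterpart for collective attacks, follows the iterative construction of the least model of a reduct, once for truth and once for falsity. We give a shorter, self-contained proof for the same translation. We assign to each atom the value of its best derivation, and check directly that this interpretation is both the least model of the reduct and the value of the ADF operator. The proof needs no fixpoint iteration and no normal form for acceptance conditions, and its only induction is one chain of inequalities. It also applies to programs with infinitely many rules, each with a finite body.
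\end{abstract}

\section{Introduction}\label{s:intro}

Logic programming and formal argumentation both describe conclusions that stand as long as certain assumptions are not defeated. Their semantics have been compared since \citet{dung95} matched stable and well-founded models with stable and grounded extensions. \citet{wu09} added the correspondence between partial stable models and complete extensions. \citet{caminada15} then found that the translation they used does not carry over the $L$-stable semantics.

Abstract Dialectical Frameworks (ADFs) \citep{brewka10,brewka13} allow richer acceptance conditions than Dung's frameworks. \citet{alcantara19} used this freedom to associate an ADF $\Xi(P)$ with each Normal Logic Program (NLP) $P$. Their main theorem says that the partial stable models of $P$ are exactly the complete models of $\Xi(P)$. Four further equivalences follow from it, including the one for $L$-stable models.

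Their proof first puts the acceptance conditions in a normal form and simplifies the ADF operator on that form. Two inductions then compare the stages of a fixpoint iteration with truncated supports of derivations. A later treatment for frameworks with collective attacks \citep{alcantara24} obtains the corresponding key lemma by four inductions.

In this work, we prove the theorem and its four consequences directly from the definitions. Given a 3-valued interpretation $v$, we value a derivation by its weakest assumption and an atom by its best derivation. Three short checks show that the resulting interpretation lies below every model of the reduct $P/v$, that it is itself such a model, and that it is what the ADF operator returns on $v$. The operators defining the two semantics are therefore equal, and so are their fixpoints. The equivalence is due to Alc\^antara et al., and the devices we use are classical. Our contribution is the shorter route, which invokes no earlier result.

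Section~\ref{s:background} fixes the definitions, and Section~\ref{s:attacking} treats ADFs whose links are all attacking. Section~\ref{s:equiv} presents the translation and the equivalence results. Section~\ref{s:related} compares the proof with earlier ones and credits its ingredients, and Section~\ref{s:conclusions} concludes. Full proofs are in Appendix~\ref{s:proofs}.

\section{Background}\label{s:background}

An \emph{interpretation} over a set $S$ is a map $v:S\to\{\tr,\fa,\un\}$. In examples we identify it with the set of literals it makes true. The symbols $\le$, $\min$ and $\max$ refer to the truth ordering $\fa<\un<\tr$, with $\min\emptyset=\tr$ and $\max\emptyset=\fa$. We put $v(\neg b)=\neg v(b)$, where $\neg$ exchanges $\tr$ and $\fa$ and fixes $\un$. In the information ordering $\le_i$, the only strict inequalities are $\un<_i\tr$ and $\un<_i\fa$. Both orderings extend pointwise to interpretations. A \emph{completion} of $v$ is a 2-valued interpretation obtained by changing each value $\un$ to $\tr$ or $\fa$.

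\subsection{Abstract Dialectical Frameworks}

\begin{definition}[ADF, \citealp{brewka10}]
An ADF is a triple $D=(S,L,C)$ consisting of a set $S$ of statements, a set $L\subseteq S\times S$ of links, and an acceptance condition $C_s:2^{\pr(s)}\to\{\tr,\fa\}$ for each $s\in S$, where $\pr(s)=\{b\mid(b,s)\in L\}$.
\end{definition}

We do not require $S$ to be finite. A 2-valued interpretation $w$ \emph{accepts} $s$ if $C_s(\{b\in\pr(s)\mid w(b)=\tr\})=\tr$. When $C_s$ is given by a formula $\varphi_s$, written $s[\varphi_s]$, this just means $w(\varphi_s)=\tr$.

\begin{definition}[Operator and Semantics, \citealp{brewka13}]
For an ADF $D=(S,L,C)$, an interpretation $v$ over $S$ and $s\in S$, let
\[
\Gamma_D(v)(s)=
\begin{cases}
\tr & \text{if every completion of $v$ accepts $s$,}\\
\fa & \text{if no completion of $v$ accepts $s$,}\\
\un & \text{otherwise.}
\end{cases}
\]
\begin{itemize}
\item The \emph{complete} models of $D$ are the fixpoints of $\Gamma_D$.
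\item The \emph{grounded} model is the $\le_i$-least complete model, and the \emph{preferred} models are the $\le_i$-maximal ones.
\item Let $v$ be a 2-valued complete model and $E_v=\{s\mid v(s)=\tr\}$. The reduct $D^v$ has statements $E_v$ and links $L\cap(E_v\times E_v)$, with each $C_s$ restricted to the subsets of $\pr(s)\cap E_v$. We call $v$ \emph{stable} if its restriction to $E_v$ is the grounded model of $D^v$.
\end{itemize}
\end{definition}

Restricting $C_s$ in this way is the same as substituting $\fa$ in $\varphi_s$ for the statements outside $E_v$.

\begin{example}\label{ex:adf}
The ADF $a[\neg c\wedge\neg d]$, $b[\neg d]$, $c[\neg a]$, $d[\neg d]$ has two complete models: the grounded model $\emptyset$ and the preferred model $\{c,\neg a\}$. Neither is stable.
\end{example}

\subsection{Normal Logic Programs}

\begin{definition}[NLP]
An NLP is a finite or infinite set $P$ of rules
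\begin{equation}\label{eq:rule}
\rho:\quad a\leftarrow a_1,\dots,a_m,\naf b_1,\dots,\naf b_n\qquad(m,n\ge0)
\end{equation}
over propositional atoms. The atom $a$ is the \emph{head} of $\rho$, and $\hbp$ denotes the set of atoms of $P$.
\end{definition}

Let $v$ be an interpretation over $\hbp$. The reduct $P/v$ \citep{przymusinski90} replaces each literal $\naf b$ by the constant $v(\neg b)$. It is customary to delete the rules containing $\fa$ and the occurrences of $\tr$, which does not affect the models. Thus an interpretation $J$ is a \emph{model} of $P/v$ iff, for every rule \eqref{eq:rule} of $P$,
\begin{equation}\label{eq:model}
\min\{J(a_1),\dots,J(a_m),v(\neg b_1),\dots,v(\neg b_n)\}\le J(a).
\end{equation}
The $\le$-least model of $P/v$ is denoted by $\Omega_P(v)$. Its existence is well known, and it also comes out of our proof.

\begin{definition}[Semantics, \citealp{przymusinski90,eiter97}]
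The \emph{partial stable} models of $P$ are the fixpoints of $\Omega_P$. Among them,
\begin{itemize}
\item the \emph{well-founded} model is the $\le_i$-least, and the \emph{regular} models are the $\le_i$-maximal ones;
\item the \emph{stable} models are the 2-valued ones;
\item the \emph{$L$-stable} models are those whose set of atoms with value $\un$ is $\subseteq$-minimal.
\end{itemize}
\end{definition}

\begin{example}\label{ex:nlp}
Let $P$ consist of
\[
\rho_1: a\leftarrow b,\naf c\qquad
\rho_2: b\leftarrow a\qquad
\rho_3: b\leftarrow\naf d\qquad
\rho_4: c\leftarrow\naf a\qquad
\rho_5: d\leftarrow\naf d.
\]
Its partial stable models are $\emptyset$, which is well-founded, and $\{c,\neg a\}$, which is regular and $L$-stable.
\end{example}

\section{Attacking Abstract Dialectical Frameworks}\label{s:attacking}

The translation produces frameworks of the following kind.

\begin{definition}[ADF$^+$ and $L$-stable Models, \citealp{alcantara19}]
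An ADF is \emph{attacking}, or an ADF$^+$, if $C_s(R)=\tr$ and $R'\subseteq R$ always imply $C_s(R')=\tr$. Its \emph{$L$-stable} models are the complete models whose set of statements with value $\un$ is $\subseteq$-minimal among complete models.
\end{definition}

We need one fact about this class, and only for the stable semantics. It is Theorem~22 of \citet{alcantara19},\footnote{Numbered results of that paper are cited as in its arXiv version.} whose brief argument we give in the appendix without normal forms.

\begin{theorem}\label{t:stable}
The stable models of an ADF$^+$ are exactly its 2-valued complete models.
\end{theorem}

\section{Equivalence Between ADFs and Logic Programs}\label{s:equiv}

We begin with the translation of \citet[Definitions 25, 26 and 28]{alcantara19}. It is built from derivation trees in which no rule is repeated along a branch.

\begin{definition}[Substatement and Support]\label{d:sub}
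The \emph{substatements} of an NLP $P$ are the finite rule-labelled trees generated as follows. Let $\rho\in P$ be as in \eqref{eq:rule}. For $1\le i\le m$, let $r_i$ be a substatement for $a_i$ in which $\rho$ does not occur. Then the tree $\rho(r_1,\dots,r_m)$, with root $\rho$ and immediate subtrees $r_1,\dots,r_m$, is a substatement \emph{for} $a$. The case $m=0$ starts the recursion.

The \emph{support} $\Sup(r)$ of a substatement $r$ is the set of literals $\neg b$ such that $\naf b$ appears in a rule occurring in $r$.
\end{definition}

By construction, the subtree of $r$ at any node is a substatement for the head of that node's rule, and its support is contained in $\Sup(r)$.

\begin{definition}[Translation]\label{d:xi}
For an NLP $P$, the ADF $\Xi(P)=(\hbp,L,C)$ is given by:
\begin{itemize}
\item $(b,a)\in L$ iff $\neg b\in\Sup(r)$ for some substatement $r$ for $a$;
\item for $R\subseteq\pr(a)$, $C_a(R)=\tr$ iff some substatement $r$ for $a$ has $\neg b\notin\Sup(r)$ for all $b\in R$.
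\end{itemize}
\end{definition}

A witness $r$ for $R$ is also a witness for each subset of $R$, so $\Xi(P)$ is an ADF$^+$. All atoms in the support of a substatement for $a$ are parents of $a$. Hence, for 2-valued $w$, the second item reads
\begin{equation}\label{eq:accept}
w\text{ accepts }a\iff w\text{ makes all of }\Sup(r)\text{ true for some substatement $r$ for $a$.}
\end{equation}

The proof rests on one explicit interpretation.

\begin{definition}[Best Value]\label{d:value}
For an interpretation $v$ over $\hbp$, a substatement $r$ and an atom $a\in\hbp$, let
\[
v(r)=\min\{v(\neg b)\mid\neg b\in\Sup(r)\},\qquad
M_v(a)=\max\{v(r)\mid r\text{ is a substatement for }a\}.
\]
\end{definition}

As there are only three truth values, the maximum is attained whenever $a$ has a substatement.

\begin{example}\label{ex:value}
The program of Example~\ref{ex:nlp} has five substatements:
\[
\begin{array}{l|ccccc}
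\text{substatement}&\rho_1(\rho_3)&\rho_3&\rho_2(\rho_1(\rho_3))&\rho_4&\rho_5\\\hline
\text{for}&a&b&b&c&d\\
\text{support}&\{\neg c,\neg d\}&\{\neg d\}&\{\neg c,\neg d\}&\{\neg a\}&\{\neg d\}
\end{array}
\]
So $\Xi(P)$ is the ADF of Example~\ref{ex:adf} with a redundant link from $c$ to $b$ added. For $v=\{\neg c,\neg d\}$, the table gives $M_v=\{a,b,d\}$. This is $\Gamma_{\Xi(P)}(v)$, and it is also the least model of $P/v=\{a\leftarrow b;\ b\leftarrow a;\ b\leftarrow;\ c\leftarrow\un;\ d\leftarrow\}$.
\end{example}

The coincidence in this example is general, and it yields the main theorem of \citet[Theorem 32]{alcantara19}.

\begin{theorem}\label{t:main}
For every NLP $P$ and every interpretation $v$ over $\hbp$,
\[
\Omega_P(v)=M_v=\Gamma_{\Xi(P)}(v).
\]
In particular, the partial stable models of $P$ are exactly the complete models of $\Xi(P)$.
\end{theorem}

The one point that needs care is the ban on repeated rules. To see that $M_v$ satisfies a rule $\rho$, we would like to place $\rho$ on top of best substatements for its positive body atoms. This is forbidden only if one of them already contains $\rho$, and then the subtree at that occurrence does the job. In Example~\ref{ex:value}, we cannot place $\rho_1$ on top of $\rho_2(\rho_1(\rho_3))$, but that tree already contains the substatement $\rho_1(\rho_3)$ for $a$.

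The other four equivalences \citep[Theorem 33]{alcantara19} follow.

\begin{theorem}\label{t:others}
For every NLP $P$, the well-founded, regular, stable and $L$-stable models of $P$ are respectively the grounded, preferred, stable and $L$-stable models of $\Xi(P)$.
\end{theorem}

\section{Related Works}\label{s:related}

We compare our argument first with the proofs written for argumentation frameworks and then with related results on logic programs. Afterwards we credit its ingredients.

\subsection{From Logic Programming to ADFs and SETAFs}

On the ADF side, \citet{alcantara19} derive a normal form from the maximal accepted sets (their Theorem~15), show that $\Gamma_D$ is Kleene evaluation of that form (Theorem~21), and rewrite the form in terms of supports (Proposition~30). We use only the case distinction behind their Theorem~21, applied directly to \eqref{eq:accept}.

On the program side, they compute $\Omega_P(v)$ by iterating an operator $\Psi$. Two inductions relate its $j$th iterate to supports truncated at depth $j$. Combined with their Theorem~21, the conclusions of these inductions already amount to $\Omega_P=\Gamma_{\Xi(P)}$ for finite programs. The stagewise comparison needs more bookkeeping than is printed there. For $P=\{a\leftarrow b;\ b\leftarrow\}$, the atom $a$ has an empty support but is false in the first iterate, so the induction hypothesis must also bound the height of the substatement. The ban on repeated rules must be checked as well. Our proof has no stages, and it deals with the ban in one sentence.

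\citet{alcantara24} translate NLPs into frameworks with sets of attacking arguments (SETAFs) by means of the same trees. Their Lemma~1 is the equality $\Omega_P(v)=M_v$, stated separately for true and for false atoms, and it is the closest predecessor of our argument. They prove it by two inductions on the iterates of $\Psi$ and two structural inductions. Here a single structural induction covers all truth values, and a check of one rule replaces both inductions on iterates.

\subsection{Unfolding and Proof Schemes}

The elimination of positive body atoms by unfolding goes back at least to the fixpoint completion of \citet{dung89}. \citet{wendt02} showed that it turns the 2-valued and 3-valued stable operators into one-step operators; see \citet[Theorems 1 and 2]{hitzler04}. Similarly, \citet[Proposition 4.3]{marek09} describe the 2-valued Gelfond--Lifschitz operator through the supports of proof schemes. So the idea of comparing operators, and not only their fixpoints, is an established one.

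The proofs given by Hitzler and by Marek and Remmel each take two inductions for the 2-valued case, and their derivations may repeat rules. To reach Theorem~\ref{t:main} from them, one must still pass to three values, remove repetitions and identify the outcome with $\Gamma_{\Xi(P)}$. Wendt's 3-valued result leaves the last two of these steps.

\subsection{Origins of the Ingredients}

That the derivable objects form the least set closed under a system of rules is the basic principle of inductive definitions \citep{aczel77}. Valuing derivations by minima and atoms by maxima is familiar from quantitative deduction \citep{vanemden86}, and \citet{caminada15} likewise label a conclusion by its best argument. Discarding derivations with a repetition along a branch is standard in Datalog provenance over absorptive semirings \citep{bourgaux22}. Finally, the two extreme completions used in our third step are those by which \citet[Proposition 4.7]{denecker02} describe the ultimate approximation of an antimonotone operator.

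\section{Conclusions and Future Works}\label{s:conclusions}

We have reproved the five equivalences between an NLP $P$ and the framework $\Xi(P)$ by writing down the common value of $\Omega_P$ and $\Gamma_{\Xi(P)}$. Two features of the translation carry the argument. Substatements are closed under taking subtrees, which makes the ban on repeated rules harmless. Supports contain only negative literals, which lets one completion make all their unknown literals true and another make them all false. Finiteness of $P$ is never used.

A natural next question is whether a comparably direct argument exists for disjunctive programs. Their reducts need not have least models, so the present proof does not apply to them.

\appendix
\section{Proofs of Theorems}\label{s:proofs}

\subsection{Theorems and Proofs from Section~\ref{s:attacking}}

\noindent\textbf{Theorem~\ref{t:stable}.} \emph{The stable models of an ADF$^+$ are exactly its 2-valued complete models.}

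\begin{proof}
Stable models are 2-valued and complete by definition. Conversely, let $v$ be a 2-valued complete model of an ADF$^+$ $D$. For $s\in E_v$ we have $C_s(\pr(s)\cap E_v)=\tr$, so $C_s$ is $\tr$ on every subset of $\pr(s)\cap E_v$. Hence $\Gamma_{D^v}$ is constant, and its value is the all-true interpretation over $E_v$, that is, the restriction of $v$. This is then the only complete model of $D^v$, and so the grounded one.
\end{proof}

\subsection{Theorems and Proofs from Section~\ref{s:equiv}}

\noindent\textbf{Theorem~\ref{t:main}.} \emph{For every NLP $P$ and every interpretation $v$ over $\hbp$, we have $\Omega_P(v)=M_v=\Gamma_{\Xi(P)}(v)$. In particular, the partial stable models of $P$ are exactly the complete models of $\Xi(P)$.}

\begin{proof}
Throughout, $\rho$ denotes a rule of $P$ written as in \eqref{eq:rule}.

\medskip\noindent
\emph{1. $M_v$ lies below every model $J$ of $P/v$.} We show by structural induction that $v(r)\le J(a)$ for every substatement $r=\rho(r_1,\dots,r_m)$ for an atom $a$. By the induction hypothesis and \eqref{eq:model},
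\begin{align*}
v(r)&=\min\{v(r_1),\dots,v(r_m),v(\neg b_1),\dots,v(\neg b_n)\}\\
&\le\min\{J(a_1),\dots,J(a_m),v(\neg b_1),\dots,v(\neg b_n)\}\le J(a).
\end{align*}

\noindent
\emph{2. $M_v$ is a model of $P/v$.} Given $\rho$, we must show $M_v(a)\ge x$, where
\[
x=\min\{M_v(a_1),\dots,M_v(a_m),v(\neg b_1),\dots,v(\neg b_n)\}.
\]
We may assume $x\ne\fa$, so each $a_i$ has a substatement $r_i$ with $v(r_i)\ge x$. If $\rho$ occurs in some $r_i$, let $r$ be the subtree at that occurrence; otherwise let $r=\rho(r_1,\dots,r_m)$. In both cases $r$ is a substatement for $a$, and
\[
\Sup(r)\subseteq\Sup(r_1)\cup\dots\cup\Sup(r_m)\cup\{\neg b_1,\dots,\neg b_n\}.
\]
Every literal on the right has value at least $x$ in $v$, so $M_v(a)\ge v(r)\ge x$.

\medskip\noindent
\emph{3. $M_v=\Gamma_{\Xi(P)}(v)$.} Fix $a$, and apply \eqref{eq:accept} to the supports of the substatements for $a$.
\begin{itemize}
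\item If $M_v(a)=\tr$, some support has all its literals true in $v$, hence in every completion. So every completion accepts $a$.
\item If $M_v(a)=\fa$, each support has a literal that is false in $v$, hence in every completion. So no completion accepts $a$.
\item If $M_v(a)=\un$, some support has no false literal, and each support has a false or unknown literal. All these literals are negative. So the completion changing every $\un$ to $\fa$ accepts $a$, and the one changing every $\un$ to $\tr$ does not.
\end{itemize}

Steps 1 and 2 give $\Omega_P(v)=M_v$. By Step 3, the operators $\Omega_P$ and $\Gamma_{\Xi(P)}$ are equal, so they have the same fixpoints.
\end{proof}

\noindent\textbf{Theorem~\ref{t:others}.} \emph{For every NLP $P$, the well-founded, regular, stable and $L$-stable models of $P$ are respectively the grounded, preferred, stable and $L$-stable models of $\Xi(P)$.}

\begin{proof}
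By Theorem~\ref{t:main}, the partial stable models of $P$ and the complete models of $\Xi(P)$ form the same set. Each pair of semantics selects from this set by the same criterion. In order, the criteria are being $\le_i$-least, being $\le_i$-maximal, being 2-valued, and having a $\subseteq$-minimal set of atoms with value $\un$. For the stable models of the ADF$^+$ $\Xi(P)$ this is Theorem~\ref{t:stable}, and in every other case it is the definition.
\end{proof}

\end{document}
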